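\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DR}{\mathbb{DR}^{n\times n}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\T}{\top}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{\bf On a short convergence proof for randomized batch-sampling
coordinate descent methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main convergence
theorem of Xie and Yang for randomized batch-sampling coordinate descent on
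linear least-squares problems. The existing proof computes the decrease of
the error exactly and then estimates a rescaled pseudoinverse. We instead
compare the block update with a trial step, so that the key estimate follows
from expanding one square and optimizing scalar quadratics. The theorem is
obtained with the same constants, for every static sampling rule and every
diagonal scaling, including the improved factor after the first iteration.
Since no formula for the exact decrease is needed, the argument also applies
to exact block minimization of smooth strongly convex functions.

\bigskip
\noindent{\bf Keywords:} linear least-squares problem, batch-sampling,
block coordinate descent, convergence rate, separable upper bound

\noindent{\bf MSC codes:} 65F10, 65F20, 65K05, 68W20
\end{abstract}

\section{Introduction}\label{sec-intro}

We study the iterative solution of the least-squares problem
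\begin{equation}\label{ls}
\min_{x\in\R^n}\|Ax-b\|_2^2,\qquad
A\in\R^{m\times n},\quad b\in\R^m,\quad \rank(A)=n,
\end{equation}
whose unique solution is written $x_{LS}$. Coordinate descent (CD) improves
one unknown at a time; see \cite{Nesterov,Wright} for its theory in convex
optimization. For \eqref{ls}, Leventhal and Lewis \cite{LL} showed that a
random choice of the unknown gives linear convergence in expectation.

Block methods minimize over several unknowns at once. Building on the block
Kaczmarz analysis of Needell and Tropp \cite{NT}, Needell et al.\ \cite{NZZ}
obtained a linear rate for blocks drawn from a partition of the columns.
The sketch-and-project theory of Gower et al.\ \cite{GR,GMMN} allows general
distributions and expresses the rate through the mean of a random projector.
Recently, Xie and Yang \cite{XY} formulated the randomized batch-sampling
coordinate descent (RBSCD) method, in which the block is a random tuple of
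indices with an arbitrary fixed law. Their main result
\cite[Theorem~4.1]{XY} bounds the rate in terms of the marginals of this law
and the norms of the blocks. The bound contains a free diagonal scaling $S$,
and after the first step its eigenvalue is taken over a smaller subspace.
A row-action counterpart appears in \cite{XYK}.

\textbf{Motivation.}
The only proof of this theorem known to us is the one in \cite{XY}. Like the
analyses in \cite{NT,NZZ,XYK}, it identifies the exact decrease of the error
as the squared length of a projection and bounds this length from below
through singular values. The pseudoinverse must then be shown to be
compatible with the scaling, and the resulting random denominator must be
separated from the individual indices. However, the statement involves only
upper bounds for the norms of the scaled blocks. This suggests that the exact
decrease need not be computed.

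\textbf{Main contributions.} The paper makes two contributions.
\begin{enumerate}
\renewcommand{\labelenumi}{\textbf{(\roman{enumi})}}
\item \textbf{A short proof of the full theorem.}
The block update is at least as good as any trial step in the same
coordinates. The error of a trial step is bounded by a sum of scalar
quadratics, and optimizing them gives exactly the constants of \cite{XY}
(see Lemma~\ref{lem-decrease} and Theorem~\ref{thm-main}). Overlapping
batches and repeated indices need no separate treatment. Only textbook
facts on least squares and Rayleigh quotients are assumed.
\item \textbf{The same estimate without a quadratic objective.}
The argument extends to smooth strongly convex functions, for which the
update is no longer a linear projection of the error
(see Theorem~\ref{thm-convex}).
\end{enumerate}

The tools are classical. Comparing exact minimization with a gradient step is
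standard in optimization \cite{BT,Wright}, and Qu et al.\
\cite[Lemma~2]{SDNA} use a trial vector to bound an expected block inverse.
Separable upper bounds underlie the parallel CD theory of Richt\'arik and
Tak\'a\v{c} \cite{RT}, and our trial step is a column analogue of the
weighted block steps analyzed by Necoara \cite{Necoara}. The scaling, the
constants and the restricted subspace are due to Xie and Yang \cite{XY,XYK}.
Orthogonality to the previously selected row was exploited earlier by Bai
and Wu \cite{BW}. What we add is the observation that one trial step, with
step sizes depending on both the index and its position in the batch,
recovers the whole theorem without loss.

Section~\ref{sec-method} recalls the method and its rate constants.
Section~\ref{sec-lemmas} treats a single update in two lemmas.
Section~\ref{sec-analysis} deduces the convergence theorems, and
Section~\ref{sec-conclusions} concludes.

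We close the introduction with notation. We write $[n]=\{1,\ldots,n\}$, and
$\DR$ stands for the invertible real diagonal matrices
$S=\diag(s_1,\ldots,s_n)$. The spectral norm and the Moore--Penrose
pseudoinverse of a matrix $G$ are $\|G\|_2$ and $G^\dag$, and $\preceq$ is
the Loewner order. If $G\succeq0$, then $\|v\|_G^2=v^\T Gv$ and, as in
\cite{XY}, $\lambda_{\min}(G)$ is the smallest \emph{positive} eigenvalue of
$G$. The symbol $\E_k$ denotes expectation conditional on the first $k$
batches.

\section{The RBSCD method}\label{sec-method}

A batch-sampling of size $q$ is a random tuple
$\tau=(\tau_1,\ldots,\tau_q)\in[n]^q$ with law $\bP$; its entries may repeat.
Let $\Omega$ be the set of tuples of positive probability, and put
\[
p_{ij}=\Pr(\tau_i=j),\qquad P_i=\diag(p_{i1},\ldots,p_{in}).
\]
As in \cite{XY}, the definition requires that every index can be drawn:
\begin{equation}\label{proper}
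P_1+\cdots+P_q\succ0.
\end{equation}
With $e_j$ the $j$th standard basis vector of $\R^n$, set
\[
E_\tau=[e_{\tau_1},\ldots,e_{\tau_q}],\qquad A_\tau=AE_\tau,\qquad
S_\tau=\diag(s_{\tau_1},\ldots,s_{\tau_q}).
\]
Starting from $x^{(0)}\in\R^n$, the RBSCD method draws independent batches
$\tau^{(0)},\tau^{(1)},\ldots$ from $\bP$ and computes
\begin{equation}\label{update}
x^{(k+1)}=x^{(k)}+E_{\tau^{(k)}}A_{\tau^{(k)}}^\dag\bigl(b-Ax^{(k)}\bigr).
\end{equation}

We next recall the constants of \cite{XY}. For $S\in\DR$, let
\[
\gamma_{i,j}^S=\max\bigl\{\|A_\tau S_\tau\|_2^2:\ \tau\in\Omega,\ \tau_i=j\bigr\}
\qquad\text{if } p_{ij}>0.
\]
If $p_{ij}=0$, the maximum is taken over all of $\Omega$. The proofs use only
that these numbers are positive and satisfy
\begin{equation}\label{gamma}
\|A_\tau S_\tau\|_2^2\le\gamma^S_{i,\tau_i}
\qquad\text{for all }\tau\in\Omega,\ i\in[q],
\end{equation}
so they remain valid if the maxima are taken over a larger set of tuples.
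Define
\begin{equation}\label{M}
R_{S;i}=\diag(\gamma^S_{i,1},\ldots,\gamma^S_{i,n}),\qquad
M^2=S^\T\Bigl(\sum_{i=1}^qR_{S;i}^{-1}P_i\Bigr)S.
\end{equation}
The diagonal matrix $M^2$ is positive definite by \eqref{proper}. Finally,
let $\mathcal W_\tau$ be the orthogonal complement of $\range(A_\tau)$ in
$\range(A)$, let the columns of $W_\tau$ be an orthonormal basis of it, and put
\begin{equation}\label{constants}
\eta=\lambda_{\min}(AM^2A^\T),\qquad
\xi_\tau=\lambda_{\min}(W_\tau^\T AM^2A^\T W_\tau),\qquad
\xi=\min_{\tau\in\Omega}\xi_\tau.
\end{equation}
A batch containing every index has $\mathcal W_\tau=\{0\}$ and solves
\eqref{ls} in one step. For such a batch we set $\xi_\tau=1$.

\section{Lemmas}\label{sec-lemmas}

Both lemmas concern one update from an arbitrary fixed point $x\in\R^n$.
Write
\[
y=A(x-x_{LS}),\qquad y^+=y+A_\tau A_\tau^\dag(b-Ax)
\]
for the image under $A$ of the error before and after the update with batch
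$\tau$. The first lemma is the usual description of a least-squares step.

\begin{lemma}\label{lem-shortest}
The vector $y^+$ is the shortest vector in $y+\range(A_\tau)$. In particular,
$y^+\in\mathcal W_\tau$.
\end{lemma}

\begin{proof}
The vector $v=A_\tau^\dag(b-Ax)$ minimizes $\|Ax+A_\tau v-b\|_2^2$, which
equals $\|y+A_\tau v\|_2^2+\|Ax_{LS}-b\|_2^2$ because
$Ax_{LS}-b\perp\range(A)$. This proves the first claim. The shortest vector
in $y+\range(A_\tau)\subseteq\range(A)$ is orthogonal to $\range(A_\tau)$,
which proves the second.
\end{proof}

The second lemma is the key estimate.

\begin{lemma}\label{lem-decrease}
If $\tau\sim\bP$ and $S\in\DR$, then
\begin{equation}\label{decrease}
\E\|y^+\|_2^2\le\|y\|_2^2-y^\T AM^2A^\T y.
\end{equation}
\end{lemma}

\begin{proof}
Put $g=SA^\T y$. For $\tau\in\Omega$ and any $u\in\R^q$, apply
Lemma~\ref{lem-shortest}, expand the square, and use \eqref{gamma}:
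\begin{equation}\label{trial}
\|y^+\|_2^2\ \le\ \|y-A_\tau S_\tau u\|_2^2
\ \le\ \|y\|_2^2-\sum_{i=1}^q
\bigl(2g_{\tau_i}u_i-\gamma^S_{i,\tau_i}u_i^2\bigr).
\end{equation}
Choose $u_i=g_{\tau_i}/\gamma^S_{i,\tau_i}$. The $i$th summand becomes
$g_{\tau_i}^2/\gamma^S_{i,\tau_i}$, whose mean is
$\sum_jp_{ij}g_j^2/\gamma^S_{i,j}=g^\T R_{S;i}^{-1}P_i\,g$.
By \eqref{M}, these means add up to $y^\T AM^2A^\T y$.
\end{proof}

\section{Convergence analysis of the RBSCD method}\label{sec-analysis}

Theorem~\ref{thm-main} below is the main theorem of \cite{XY}.
Remark~\ref{rem-compare} compares the proofs, and Remark~\ref{rem-inf}
explains why we write an infimum over $S$ where \cite{XY} writes a minimum.
Theorem~\ref{thm-convex} then removes the assumption that the objective is
quadratic.

\begin{theorem}[{Xie and Yang \cite[Theorem~4.1]{XY}}]\label{thm-main}
Let $\rank(A)=n$, let $\bP$ satisfy \eqref{proper}, and let $\eta$ and $\xi$
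be the functions of $S$ given by \eqref{constants}. Then
$0<\eta\le\xi\le1$ for each $S\in\DR$. For every $b\in\R^m$ and
$x^{(0)}\in\R^n$, the iterates \eqref{update} satisfy
\begin{align}
\E\|x^{(1)}-x_{LS}\|_{A^\T A}^2
&\le\Bigl[\inf_{S\in\DR}(1-\eta)\Bigr]\|x^{(0)}-x_{LS}\|_{A^\T A}^2,
\label{first}\\
\intertext{and, for all $k>0$,}
\E\|x^{(k+1)}-x_{LS}\|_{A^\T A}^2
&\le\Bigl[\inf_{S\in\DR}(1-\xi)\Bigr]\E\|x^{(k)}-x_{LS}\|_{A^\T A}^2,
\label{later}\\
\E\|x^{(k+1)}-x_{LS}\|_{A^\T A}^2
&\le\Bigl[\inf_{S\in\DR}(1-\xi)\Bigr]^k\E\|x^{(1)}-x_{LS}\|_{A^\T A}^2.
\label{iterated}
\end{align}
In particular, $x^{(k)}$ converges to $x_{LS}$ in mean square at a linear rate.
\end{theorem}

\begin{proof}
Fix $S$ and put $G=AM^2A^\T$. Since $M^2\succ0$, the matrix $G$ is positive
semidefinite with $\range(G)=\range(A)$. Hence $\eta>0$ and
\begin{equation}\label{ray1}
\eta\|y\|_2^2\le y^\T Gy\le\|y\|_2^2\qquad\text{for }y\in\range(A),
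\end{equation}
where the upper bound holds because the left side of \eqref{decrease} is
nonnegative. Taking $y=W_\tau z$, for which $\|y\|_2=\|z\|_2$, shows that all
eigenvalues of $W_\tau^\T GW_\tau$ lie in $[\eta,1]$. Thus
$\eta\le\xi\le1$ and
\begin{equation}\label{ray2}
y^\T Gy\ge\xi_\tau\|y\|_2^2\ge\xi\|y\|_2^2
\qquad\text{for }y\in\mathcal W_\tau,\ \tau\in\Omega.
\end{equation}

Let $y^{(k)}=A(x^{(k)}-x_{LS})$, so that
$\|y^{(k)}\|_2=\|x^{(k)}-x_{LS}\|_{A^\T A}$. As $\tau^{(k)}$ is independent
of the earlier batches, Lemma~\ref{lem-decrease} gives
\[
\E_k\|y^{(k+1)}\|_2^2\le\|y^{(k)}\|_2^2-(y^{(k)})^\T Gy^{(k)}.
\]
For $k=0$, the right side is at most $(1-\eta)\|y^{(0)}\|_2^2$ by
\eqref{ray1}. For $k>0$, Lemma~\ref{lem-shortest} places $y^{(k)}$ in
$\mathcal W_{\tau^{(k-1)}}$, so the right side is at most
$(1-\xi)\|y^{(k)}\|_2^2$ by \eqref{ray2}. The iterates do not depend on $S$.
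Taking expectations and then the infimum over $S$ therefore yields
\eqref{first} and \eqref{later}, and \eqref{iterated} follows by induction.
\end{proof}

\begin{remark}\label{rem-compare}
In \cite{XY}, the estimate \eqref{decrease} is reached in four stages:
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item a projector recursion for the error shows that the exact decrease is
$\|(A_\tau^\T)^\dag A_\tau^\T(b-Ax)\|_2^2$;
\item this expression is shown to be unchanged when $A_\tau$ is replaced by
$A_\tau S_\tau$ \cite[Lemma~3.2]{XY};
\item the rescaled pseudoinverse is bounded below on a suitable subspace by
means of its singular values \cite[Lemmas~3.1 and~3.3]{XY};
\item the random denominator $\|A_\tau S_\tau\|_2^2$ is removed by
conditioning on each $\tau_i$ \cite[Lemma~3.3]{XY}.
\end{enumerate}
Starting from the earlier projection analyses does not avoid (a)--(c). The
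sketch-and-project theory \cite{GR,GMMN} supplies (a) but leaves the mean
projector to be estimated, and the singular value decomposition in
\cite[Lemma~2]{NZZ} supplies (c) once (b) is known.

Here the single line \eqref{trial} replaces these stages. The scaling merely
parametrizes the trial step, so there is no invariance to prove. No block
is inverted in the estimate, so its rank is irrelevant. Each summand depends
on one entry of $\tau$, so the marginals give its mean directly. The closing
Rayleigh quotient argument is in substance that of \cite{XY}, although
\eqref{ray1} makes the factorization of $A$ in \cite[Lemma~3.4]{XY}
unnecessary.
\end{remark}

\begin{remark}\label{rem-inf}
Whenever the minima over $S$ in \cite{XY} exist,
\eqref{first}--\eqref{iterated} are exactly the bounds stated there. The
following example shows that an infimum is needed in general. Take
$A=[e_1,\ e_1+e_2,\ e_3]\in\R^{3\times3}$, and draw $(1,2)$ and $(3,1)$ with
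probability $1/2$ each. The spaces $\mathcal W_{(1,2)}$ and
$\mathcal W_{(3,1)}$ are spanned by $e_3$ and $e_2$, respectively. With
$B=[s_1e_1,\ s_2(e_1+e_2)]$, we obtain
\[
\xi_{(1,2)}=\frac{s_3^2}{2\max\{s_1^2,s_3^2\}},\qquad
\xi_{(3,1)}=\frac{s_2^2}{2\|B\|_2^2}.
\]
Since $\|B\|_2^2\ge\frac12\|B^\T(e_1+e_2)\|_2^2=\frac12s_1^2+2s_2^2$, every
invertible $S$ gives $\xi<1/4$. On the other hand, $\xi\to1/4$ for
$S=\diag(t,1,1)$ as $t\to0$.
\end{remark}

Stage (a) above relies on the objective being quadratic, whereas
\eqref{trial} needs only a quadratic upper bound. We therefore obtain the
following extension, under smoothness and convexity assumptions of the type
used in \cite{SDNA}. Problem \eqref{ls} is the case
$f(x)=\frac12\|Ax-b\|_2^2$ and $\mu=1$.

\begin{theorem}\label{thm-convex}
Let $A$ and $\bP$ be as in Theorem~\ref{thm-main}, and let $0<\mu\le1$.
Suppose that $f:\R^n\to\R$ is differentiable and
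\begin{equation}\label{sandwich}
\tfrac\mu2\|Ah\|_2^2\le f(x+h)-f(x)-\nabla f(x)^\T h\le\tfrac12\|Ah\|_2^2
\qquad\text{for all }x,h\in\R^n.
\end{equation}
Given $x^{(0)}$, let $x^{(k+1)}$ minimize $f$ on
$x^{(k)}+\range(E_{\tau^{(k)}})$, and put $\delta_k=\E f(x^{(k)})-\min f$.
Then, for every $S\in\DR$,
\[
\delta_1\le(1-\mu\eta)\delta_0,\qquad
\delta_{k+1}\le(1-\mu\xi)\delta_k\quad\text{for }k>0.
\]
\end{theorem}

\begin{proof}
The minimizers exist and are unique by strong convexity. Put
$y^{(k)}=A(A^\T A)^{-1}\nabla f(x^{(k)})$, so that $y^{(k)}\in\range(A)$ and
$A^\T y^{(k)}=\nabla f(x^{(k)})$. Abbreviate $y=y^{(k)}$ and
$\tau=\tau^{(k)}$. The upper bound in \eqref{sandwich} with
$h=-E_\tau S_\tau u$ gives
\[
2\bigl(f(x^{(k+1)})-f(x^{(k)})\bigr)\le\|y-A_\tau S_\tau u\|_2^2-\|y\|_2^2.
\]
Choosing $u$ and averaging as in Lemma~\ref{lem-decrease}, we get
$\E_kf(x^{(k+1)})\le f(x^{(k)})-\frac12y^\T AM^2A^\T y$.
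The lower bound in \eqref{sandwich} gives, for all $h$,
\[
f(x^{(k)}+h)-f(x^{(k)})\ge y^\T Ah+\tfrac\mu2\|Ah\|_2^2
\ge-\tfrac1{2\mu}\|y\|_2^2,
\]
and hence $\frac12\|y\|_2^2\ge\mu\bigl(f(x^{(k)})-\min f\bigr)$. For $k>0$,
optimality of the preceding update gives
$A_{\tau^{(k-1)}}^\T y=E_{\tau^{(k-1)}}^\T\nabla f(x^{(k)})=0$, that is,
$y\in\mathcal W_{\tau^{(k-1)}}$. Apply \eqref{ray1} if $k=0$ and
\eqref{ray2} if $k>0$, and take expectations.
\end{proof}

\section{Conclusions}\label{sec-conclusions}

The convergence theorem of Xie and Yang follows from the optimality of the
block update, used twice. The current update does at least as well as a
diagonally weighted trial step, which produces the matrix $AM^2A^\T$. The
preceding update leaves the error orthogonal to its block, which restricts
that matrix to $\mathcal W_\tau$. Neither observation needs a formula for
the exact decrease, and both survive for smooth strongly convex objectives.

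\end{document}
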